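# Deterministic Cost of Second-Order Stationary Points With Frobenius-Lipschitz Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy SR1 with a Trust Region reads the whole Hessian at every iteration and then makes a low-rank update. We ask whether this reading is necessary, and how cheap low-rank updates can make an iteration. Let $f:\mathbb R^n\to\mathbb R$ be possibly nonconvex, with initial gap at most $\Gamma$ and a Hessian that is $L$-Lipschitz in the Frobenius norm. Put $T=\Gamma L^{1/2}\varepsilon^{-3/2}$. We give a deterministic Trust Region method that finds a point with gradient norm at most $\varepsilon$ and curvature at least $-\sqrt{L\varepsilon}$. It uses $O(1+T)$ evaluations of $f$ and its first two derivatives, and $O(n^{2.38}+n^2T)$ further operations in exact arithmetic. Conversely, for large $n$ and for $T$ between an absolute constant and $2^{n^{1/5}}$, every deterministic algorithm must read $\Omega(n^2T)$ values or derivative entries. In this range the method is optimal once $T\ge n^{0.38}$. Throughout the range, the deterministic oracle complexity is $\Theta(nT)$ gradients or $\Theta(n^2T)$ function values, also under the usual spectral-norm Lipschitz condition.

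**Keywords:** second-order stationary point; Quasi-Newton method; Trust Region method; arithmetic complexity; lower bound.

## 1. Introduction

### 1.1. Background

We study the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ is twice continuously differentiable and bounded below. A dense Newton iteration needs about $n^2$ second derivatives and a factorization. Quasi-Newton methods reduce this cost by making low-rank changes to a model $B$ of the Hessian $G$. Rodomanov and Nesterov [1] obtained explicit local superlinear rates by choosing these changes greedily. Sharper SR1 rates, block updates and a Trust Region PSB method followed [2,3,4].

Xia and Wu [5] placed Greedy SR1 in a Trust Region framework for strongly convex functions. They assume

$$\|\nabla^2f(x)-\nabla^2f(y)\|_F\le L\|x-y\|,\tag{2}$$

and show that a greedy update reduces $\|B-G\|_F$ by the factor $\sqrt{1-1/n}$ when $B\succeq G$. This ordering requirement leads to a correction step. Their greedy rule compares all columns of $B-G$, so each iteration reads the entire Hessian.

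Their design raises two questions. Can a method that reads the Hessian match the iteration bound of Newton-type methods while spending only $O(n^2)$ operations per iteration? And can a deterministic method read substantially less?

We study both questions for the standard goal of second-order methods. Call $x$ an *$(\varepsilon,\gamma)$-point* if

$$\|\nabla f(x)\|\le\varepsilon,\qquad \nabla^2f(x)\succeq-\gamma I,\tag{3}$$

and an *$\varepsilon$-solution* if this holds with $\gamma=\sqrt{L\varepsilon}$. Let $\mathcal F_F$ be the class of functions satisfying (2) and $f(0)-\inf f\le\Gamma$. Let $\mathcal F_2\supseteq\mathcal F_F$ be the usual class, in which the spectral norm replaces the Frobenius norm in (2). Put

$$T=\Gamma L^{1/2}\varepsilon^{-3/2}.\tag{4}$$

On $\mathcal F_2$, cubic regularization finds an $\varepsilon$-solution in $O(1+T)$ iterations [6], and this count is optimal in high dimension [7]. Its usual deterministic implementation factors a matrix at every iteration.

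Lazy Hessian methods reuse one factorization for many steps [8,9,10]. If only a small gradient is required, they need $O(n+n^{1/3}T)$ gradients [10], and the term $n^{1/3}T$ is optimal already in logarithmic dimension [11]. Tuned for arithmetic, the method of [10] takes about $n^\omega+n^{2+(\omega-2)/3}T$ operations, where $\omega$ is a matrix multiplication exponent. These bounds do not give the curvature condition in (3).

Randomized methods obtain that condition with $\widetilde O(\varepsilon^{-7/4})$ gradients and Hessian-vector products when the gradient is also Lipschitz [12]. For deterministic methods, a single hidden eigenvector forces $\Omega(n)$ gradients, and [7] forces $\Omega(T)$. We know of no earlier result showing that these two costs multiply, and of no deterministic method with $O(n^2)$ amortized operations per unit of $T$ on $\mathcal F_F$.

### 1.2. Contributions

We prove three results.

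1. On $\mathcal F_F$, a deterministic Trust Region method finds an $\varepsilon$-solution with $O(1+T)$ evaluations of $(f,\nabla f,\nabla^2f)$ and $O(n^\omega+n^2T)$ further exact operations (Corollary 3.1). It needs no convexity, sparsity, bound on the Hessian or correction step.
2. For large $n$ and $T_0\le T\le2^{n^{1/5}}$, where $T_0$ is an absolute constant, every deterministic algorithm for $\mathcal F_F$ must read $\Omega(n^2T)$ numbers (Theorem 4.1). This holds even if it may ask for exact derivatives of any order. The first result is therefore optimal in this range when $T\ge n^{\omega-2}$.
3. In the range of the second result, the deterministic complexity on both $\mathcal F_F$ and $\mathcal F_2$ is $\Theta(nT)$ gradients or $\Theta(n^2T)$ function values (Corollary 4.1). Thus no deterministic secant or lazy scheme improves, in the worst case, on rebuilding the Hessian by finite differences at every step.

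Several ingredients have precedents. Our matrix compression is a merge-tree relative of Frequent Directions [13]. Batching slow changes with fast matrix multiplication is standard in interior point methods [14]. Dyadic schedules appear in [15,16], and Obozov and Gasnikov [16] use one to obtain quadratic work per cutting-plane iteration. In those works a vector of weights changes, and its large changes can be read off. In [17] a matrix changes, and it is diagonalized at every step. Here the important directions of a dense indefinite change must be found deterministically, within the quadratic budget.

A fixed shift inside a Trust Region method was used in [18]. The lower bound uses a resisting oracle [19] and a chain of hidden parameters [7]. A hierarchy of blocks at growing scales also keeps the dimension small in [11]. The new point in our lower bound is that each link of the chain withstands $\Omega(n^2)$ exact measurements, while all links share the same variables and (2) holds with an absolute constant.

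### 1.3. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms. For a matrix or tensor, $\|\cdot\|_F$ is the Euclidean norm of its entries. The letters $c,C$ denote positive absolute constants.

An *operation* is an exact real arithmetic operation, square root or comparison, or the reading of one number returned by an oracle. Work inside the oracle is not counted.

Fix $\omega<5/2$ strictly larger than the exponent of matrix multiplication. For example, $\omega=2.38$ is allowed [20]. Constants in $O(\cdot)$ may depend on $\omega$. Put

$$\theta=2\omega-4\in(0,1).$$

For $r\le n$ we use the following deterministic bounds.

- Multiplication by blocks costs $O(n^2r^{\omega-2})$ if the three dimensions are $n,n,r$, and $O(nr^{\omega-1})$ if they are $n,r,r$.
- A Householder QR factorization of any $n\times r$ matrix costs $O(nr^{\omega-1})$ [21,22].
- For a symmetric $r\times r$ matrix $A$, an orthogonal $Q$ with $Q^{\mathrm T}AQ$ tridiagonal costs $O(r^\omega)$ [21]. One can also obtain $Q$ by orthonormalizing the Krylov basis of [23], in which $A$ is upper Hessenberg. The strict choice of $\omega$ absorbs logarithmic factors.

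## 2. Low-rank tracking of matrix differences

A greedy update acts on the residual $B-G$. Even for a good model, the Frobenius norm of this residual can be $\sqrt n$ times its spectral norm. We instead compress differences of two Hessians, which (2) controls directly.

The first lemma shows that greedy selection of columns gives a spectral bound after a suitable rotation.

**Lemma 2.1:** *Let $Y\in\mathbb R^{n\times N}$ with $N\le n$, and let $r\ge1$ be an integer. In $O(nN^{\omega-1})$ operations one can compute $Z$ with at most $\min\{r,N\}$ columns such that*

$$0\preceq YY^{\mathrm T}-ZZ^{\mathrm T}\preceq\frac2r\|Y\|_F^2\,I.\tag{5}$$

**Proof:** Choose an orthogonal $Q$ that makes $Q^{\mathrm T}Y^{\mathrm T}YQ$ tridiagonal. Nonadjacent columns of $YQ$ are then orthogonal. Let $Z$ consist of the $r$ longest columns of $YQ$, or all of them if $N\le r$.

The difference in (5) is the sum of $yy^{\mathrm T}$ over the discarded columns $y$. Each of these has $\|y\|^2\le\|Y\|_F^2/r$. Those with odd indices are mutually orthogonal, and so are those with even indices. Each of the two families contributes at most $r^{-1}\|Y\|_F^2I$. □

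**Theorem 2.1:** *Let $E$ be a symmetric $n\times n$ matrix and $1\le r<n$. In $O(n^2r^{\omega-2})$ operations one can compute $U\in\mathbb R^{n\times r}$ with orthonormal columns such that*

$$\|E-U(U^{\mathrm T}EU)U^{\mathrm T}\|\le\frac{4\|E\|_F}{\sqrt r}.\tag{6}$$

**Proof:** Split the columns of $E$ into $\lceil n/r\rceil$ groups of at most $r$ columns. In round $i=1,2,\dots$, merge the groups eight at a time, and reduce each merged group to at most $2^ir$ columns by Lemma 2.1. When one group remains, reduce it to a matrix $Z$ with at most $r$ columns.

Round $i$ takes place only if $n>8^{i-1}r$. It therefore treats at most $8n/(8^ir)$ merged groups, each with at most $\min\{n,2^{i+2}r\}$ columns. Since $\omega-1\le2$, its cost is

$$O\Big(\frac n{8^ir}\,n\,(2^ir)^{\omega-1}\Big)=O(2^{-i}n^2r^{\omega-2}).$$

These costs are summable. The final reduction satisfies the same bound as the last round.

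The sum of $YY^{\mathrm T}$ over all groups $Y$ starts at $E^2$ and decreases in the semidefinite order. In particular, the sum of $\|Y\|_F^2$ stays at most $\|E\|_F^2$. By (5), round $i$ removes a matrix of norm at most $2\|E\|_F^2/(2^ir)$, and the final reduction removes one of norm at most $2\|E\|_F^2/r$. Hence

$$0\preceq E^2-ZZ^{\mathrm T}\preceq\frac4r\|E\|_F^2I.$$

By a QR factorization, choose $U$ whose range contains that of $Z$. Put $P=UU^{\mathrm T}$. Then

$$\|(I-P)E\|^2=\|(I-P)(E^2-ZZ^{\mathrm T})(I-P)\|\le\frac4r\|E\|_F^2.$$

The identity $E-PEP=(I-P)E+PE(I-P)$ gives (6). □

We also need a factorization that can be updated when the model is singular or indefinite. A *sign factorization* of a symmetric matrix $A$ is an identity

$$X^{\mathrm T}AX=S,\tag{7}$$

where $X$ is invertible and $S$ is diagonal with entries in $\{1,0,-1\}$. If $S=I$, then $A\succ0$ and $A^{-1}=XX^{\mathrm T}$. Otherwise $S$ identifies a column $v\ne0$ of $X$ with $v^{\mathrm T}Av\le0$.

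**Lemma 2.2:** *A sign factorization of an $n\times n$ matrix costs $O(n^\omega)$ operations. Given one for $A$, one for $A+UMU^{\mathrm T}$ costs $O(n^2r^{\omega-2})$ operations, where $U\in\mathbb R^{n\times r}$, $1\le r\le n$, and $M$ is symmetric.*

**Proof:** Tridiagonalize the matrix and eliminate symmetrically from the top. If the leading entry is nonzero, use it as a pivot. If it is zero and its neighbor is nonzero, use the leading $2\times2$ block, which is nonsingular. If both vanish, the first row is already decoupled. The remaining matrix stays tridiagonal, and each step changes $X$ in $O(n)$ operations. Finally, diagonalize and scale the pivot blocks.

For the update, form $W=X^{\mathrm T}U$. Suppose that $2r$ nonzero rows of $W$ correspond to the same diagonal value of $S$. A QR factorization gives an orthogonal transformation of these rows that makes $r$ of them zero. Apply the corresponding transformation to the columns of $X$. This preserves (7) and $W=X^{\mathrm T}U$, and costs $O(nr^{\omega-1})$.

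After at most $n/r$ repetitions, $W$ has fewer than $6r$ nonzero rows. Then

$$X^{\mathrm T}(A+UMU^{\mathrm T})X=S+WMW^{\mathrm T}$$

is the direct sum of a diagonal sign matrix and a block of order less than $6r$. Factor this block by the first part, and transform the corresponding columns of $X$. □

Now let symmetric matrices $G_0,G_1,\dots$ arrive one at a time. Fix a tolerance $\delta>0$ and set $B_0=G_0$. For $k\ge1$, let $2^j$ be the largest power of two dividing $k$. We call $j$ the *level* of $k$, and define

$$k'=k-2^j,\qquad E_k=G_k-G_{k'},\qquad\delta_j=\frac{\delta}{(j+1)(j+2)},$$

$$r_k=\min\big\{n,\ 1+\lfloor16\|E_k\|_F^2/\delta_j^2\rfloor\big\}.$$

Obtain $U_k$ from Theorem 2.1 for $(E_k,r_k)$, or take $U_k=I$ if $r_k=n$. The update formula is

$$B_k=B_{k'}+U_k(U_k^{\mathrm T}E_kU_k)U_k^{\mathrm T}.\tag{8}$$

If the columns of $U_k$ are eigenvectors of $E_k$, then (8) consists of SR1 updates along them toward the target $B_{k'}+E_k$. Unlike the SR1 formula, (8) has no denominator and needs no sign condition.

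**Theorem 2.2:** *For every sequence $G_0,\dots,G_K$, the update (8) satisfies $\|B_k-G_k\|\le\delta$ for all $k$. For any fixed shift $\sigma$, the matrices $B_k$ and sign factorizations of $B_k+\sigma I$ can be computed online in*

$$O\big(n^\omega+n^2K+n^2K^{1-\theta}(\mathcal V/\delta)^\theta\big)\tag{9}$$

*operations, where $\mathcal V=\sum_{k=1}^K\|G_k-G_{k-1}\|_F$.*

**Proof:** By (6), an index $k$ of level $j$ satisfies

$$\|B_k-G_k\|\le\|B_{k'}-G_{k'}\|+\delta_j.$$

The nonzero indices in the chain $k,k',k'',\dots,0$ have distinct levels, and $\sum_j\delta_j=\delta$. This proves the error bound.

We retain the earlier matrices and factorizations. By Theorem 2.1 and Lemma 2.2, step $k$ costs $O(n^2r_k^{\omega-2})$, where

$$r_k^{\omega-2}\le1+(4\|E_k\|_F/\delta_j)^\theta.$$

At most $K/2^j$ indices have level $j$. Their intervals $(k',k]$ are disjoint, so their norms $\|E_k\|_F$ sum to at most $\mathcal V$. Hölder's inequality gives

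$$\sum_{k\text{ of level }j}\Big(\frac{\|E_k\|_F}{\delta_j}\Big)^\theta\le K^{1-\theta}\Big(\frac{\mathcal V}{\delta}\Big)^\theta\frac{[(j+1)(j+2)]^\theta}{2^{j(1-\theta)}}.$$

The sum over $j$ converges because $\theta<1$. The initial factorization costs $O(n^\omega)$. □

## 3. Multiscale algorithm with Trust Region

Write $g_k=\nabla f(x_k)$ and $G_k=\nabla^2f(x_k)$. For a trial step $d_k$, the predicted decrease and the trust ratio are

$$\pi_k=-g_k^{\mathrm T}d_k-\tfrac12d_k^{\mathrm T}B_kd_k,\qquad\rho_k=\frac{f(x_k)-f(x_k+d_k)}{\pi_k}.\tag{10}$$

The algorithm below does not solve the Trust Region subproblem exactly. A sign factorization supplies an adequate step in $O(n^2)$ operations.

**Algorithm: MLR-TR (multiscale low-rank updates with Trust Region)**

**1. Initialization:** choose $x_0$ and $\Delta_0,\varepsilon,\gamma>0$. Set $\sigma=\gamma/2$, $\delta=\sigma/4$ and $B_0=G_0$. Compute a sign factorization of $B_0+\sigma I$.

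**2. Iteration:** for $k\ge0$, do the following.

2.1 If $B_k+\sigma I\succ0$ and $\|g_k\|\le\varepsilon$, return $x_k$.

2.2 If $B_k+\sigma I\succ0$, set

$$p_k=-(B_k+\sigma I)^{-1}g_k,\qquad d_k=\min\{1,\Delta_k/\|p_k\|\}\,p_k.$$

Otherwise take $v\ne0$ with $v^{\mathrm T}(B_k+\sigma I)v\le0$. Set $d_k=\pm\Delta_kv/\|v\|$, with the sign chosen so that $g_k^{\mathrm T}d_k\le0$.

2.3 If $\rho_k\ge1/4$, accept: set $x_{k+1}=x_k+d_k$ and $\Delta_{k+1}=\max\{\Delta_k,2\|d_k\|\}$. Otherwise set $x_{k+1}=x_k$ and $\Delta_{k+1}=\|d_k\|/2$.

2.4 Compute $B_{k+1}$ by (8), together with a sign factorization of $B_{k+1}+\sigma I$.

The algorithm uses no Lipschitz constant. Its analysis separates the roles of the two norms.

**Theorem 3.1:** *Let $f(x_0)-\inf f\le\Gamma$. Let the Hessian be $L$-Lipschitz in the spectral norm and $L_F$-Lipschitz in the Frobenius norm, where $0<L\le L_F$. Put*

$$\bar K=1+\frac{\Gamma L^2}{\gamma^3}+\frac{\Gamma\gamma}{\varepsilon^2}+\Big|\log\frac{L\Delta_0}{\gamma}\Big|.$$

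*Then MLR-TR returns an $(\varepsilon,\gamma)$-point after $O(\bar K)$ iterations and*

$$O\big(n^\omega+n^2(L_F/L)^\theta\bar K\big)\tag{11}$$

*operations.*

**Proof:** Theorem 2.2 gives $\|B_k-G_k\|\le\sigma/4$. At termination $G_k\succ-\frac54\sigma I$, so (3) holds.

Every trial step satisfies

$$\pi_k\ge\frac\sigma2\|d_k\|^2.\tag{12}$$

This is immediate in the second case of step 2.2. In the first case, write $d_k=\alpha p_k$ with $0<\alpha\le1$. Then

$$\pi_k=(\alpha-\alpha^2/2)\,p_k^{\mathrm T}(B_k+\sigma I)p_k+\frac\sigma2\|d_k\|^2.$$

Summing the decreases of $f$ over the accepted steps, we obtain

$$\sum_{k\text{ accepted}}\|d_k\|^2\le8\Gamma/\sigma.\tag{13}$$

By Taylor's theorem, the actual decrease differs from $\pi_k$ by at most $\frac\sigma8\|d_k\|^2+\frac L6\|d_k\|^3$. Hence $\|d_k\|\le\sigma/L$ implies $\rho_k\ge5/12$, and the step is accepted.

Put $\bar\Delta=\sigma/(2L)$ and $\Lambda=1+|\log_2(\Delta_0/\bar\Delta)|$. After a rejection the radius exceeds $\bar\Delta$, so a radius that has reached $\bar\Delta$ never falls below it. Until then, every *boundary step*, meaning one with $\|d_k\|=\Delta_k$, is accepted and doubles the radius. Thus at most $\Lambda$ boundary steps are shorter than $\bar\Delta$.

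Let $r=\min\{\bar\Delta,\varepsilon/(2\sigma)\}$. By (13), at most $N=8\Gamma/(\sigma r^2)$ accepted steps have length at least $r$. In particular, at most $N+\Lambda$ boundary steps are accepted.

An accepted step that is shorter than $r$ and is not a boundary step equals $p_k$. For such a step,

$$\|g_{k+1}\|\le\|(G_k-B_k-\sigma I)d_k\|+\frac L2\|d_k\|^2\le\frac32\sigma r\le\varepsilon.$$

The next accepted step, if there is one, is therefore a boundary step. It follows that at most $2N+2\Lambda+1$ steps are accepted in total.

An acceptance at most doubles the radius. A rejection at least halves it and leaves it above $\bar\Delta$. So rejections outnumber acceptances by at most $\Lambda$, and the number of iterations is $K=O(N+\Lambda)=O(\bar K)$.

Finally, (13) and the Cauchy-Schwarz inequality give

$$\frac{\mathcal V}{\delta}\le\frac{4L_F}{\sigma}\sqrt{\frac{8K\Gamma}{\sigma}}=O\Big(\frac{L_F}{L}\bar K\Big).$$

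Substituting in (9) proves (11). □

One may always take $L_F=\sqrt nL$, and then $n^2(L_F/L)^\theta=n^\omega$. Thus (11) is never worse in order than one factorization for each of $\bar K$ iterations. Under (2) we may take $L_F=L$, which gives the following.

**Corollary 3.1:** *Let $f\in\mathcal F_F$, $x_0=0$, $\gamma=\sqrt{L\varepsilon}$ and $\Delta_0=\gamma/L$. Then MLR-TR finds an $\varepsilon$-solution with $O(1+T)$ evaluations of $(f,\nabla f,\nabla^2f)$ and $O(n^\omega+n^2T)$ operations.*

In the strongly convex setting of [5], this bounds the stage that precedes fast local convergence.

**Corollary 3.2:** *If $f\in\mathcal F_F$ is $\mu$-strongly convex and $i\ge0$, a point with $\|\nabla f\|\le2\mu^2L^{-1}2^{-2^i}$ can be found in $O(n^2\Gamma L^2/\mu^3+(i+1)n^\omega)$ operations.*

**Proof:** Apply Corollary 3.1 with $\varepsilon=\mu^2/L$. The quantity $u=L\|\nabla f\|/(2\mu^2)$ is then at most $1/2$. Each of $i$ further Newton steps replaces $u$ by at most $u^2$. □

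## 4. Lower bound for deterministic algorithms

A *scalar query* specifies a point $x$ and a finite linear combination of $f$ and its partial derivatives. It returns the exact value of this combination at $x$. A function value or a Hessian entry is one scalar query. A gradient or a Hessian-vector product is $n$ scalar queries. The algorithm may choose its queries adaptively, compute without limit, and output any point.

**Theorem 4.1:** *There are absolute constants $c,n_0,T_0>0$ with the following property. Let $n\ge n_0$ and $T_0\le T\le2^{n^{1/5}}$. For every deterministic algorithm making at most $cn^2T$ scalar queries, there is an infinitely differentiable $f\in\mathcal F_F$ on which its output is not an $\varepsilon$-solution.*

The hard function is built on a binary tree. Each leaf hides a direction of negative curvature, and the internal nodes make the algorithm meet the leaves in order. We give the construction and four lemmas, and then prove the theorem.

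Let $n$ be large and let the tree have height $J\le n^{1/5}$. Set

$$m=\lfloor n/4\rfloor,\qquad\ell=\lfloor n^{4/5}/2\rfloor,\qquad\lambda_j=2^{2j/5},\qquad\kappa_j=32\lambda_j^2.$$

Define $D_0=\kappa_0$ and $D_j=2D_{j-1}+3\kappa_j$. Since $\sum_j2^{-j}\kappa_j<\infty$, we have $D_j\le C2^j$.

Fix smooth nondecreasing functions $\psi,\zeta:\mathbb R\to[0,1]$ such that

- $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$;
- $\zeta=0$ on $(-\infty,-2]$, $\zeta=1$ on $[4,\infty)$, and $\zeta'=1/8$ on $[-1,3]$.

Put $\beta=1-\psi$. Each node carries a reward $V$ and a completion signal $\phi$. They depend on hidden parameters, which we call *keys*. All nodes of the same height use the same variables.

A leaf has height zero and variable $z\in\mathbb R^{2m}$. Its key is a symmetric matrix $E$ with

$$\|E\|_F\le2,\qquad\|E\|\le1,\qquad\lambda_{\max}(E)\ge1/2.\tag{14}$$

With an absolute constant $R\ge1$ chosen in Lemma 4.1, define

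$$q=z^{\mathrm T}Ez,\qquad\chi=\beta\Big(\frac{\|z\|^2}{\sqrt m}\Big)\beta\Big(\frac{\|Ez\|^2}{R^2}\Big),\qquad V=\kappa_0\chi\zeta(q),\qquad\phi=\chi\psi(q).\tag{15}$$

A node of height $j\ge1$ has variables $(x',y)$. Here $x'$ contains the variables of its children $(V_-,\phi_-)$ and $(V_+,\phi_+)$, and $y\in\mathbb R^\ell$ is a new block. The node has two keys of its own, orthonormal vectors $a,b\in\mathbb R^\ell$. Put

$$s=\frac{a^{\mathrm T}y}{\lambda_j},\qquad t=\frac{b^{\mathrm T}y}{\lambda_j},\qquad w=\psi(s-1),\qquad\chi=\beta\Big(\frac{\|y\|^2}{\lambda_j^2\sqrt\ell}\Big).$$

Define $V=\chi P$ and $\phi=\chi\psi(t)$, where

$$P=(1-w)\big[V_-+\kappa_j\zeta(s)\phi_-\big]+w\big[D_{j-1}+\kappa_j+V_++\kappa_j\zeta(t)\phi_+\big]+\kappa_j\zeta(s-3).\tag{16}$$

By induction, $0\le\phi\le1$ and $0\le V\le D_j$. The second bracket in (16) is at least the first. Regarding $P$ as a function of $(x',s,t)$, we therefore have

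$$P_s\ge(1-w)\kappa_j\zeta'(s)\phi_-+\kappa_j\zeta'(s-3)\ge0,\qquad P_t=w\kappa_j\zeta'(t)\phi_+\ge0.\tag{17}$$

The root uses $2m+J\ell\le n$ variables. The hard function on $\mathbb R^n$ is

$$f(x)=\tfrac12\|x\|^2-V_{\mathrm{root}}(x).\tag{18}$$

**Lemma 4.1:** *There are absolute constants $R\ge1$ and $\varepsilon_0\in(0,1/2]$ such that the following holds for large $n$. For every node of height $j$ and every $\tau\in[0,\kappa_{j+1}]$, each $(\varepsilon_0,1)$-point of $h=\frac12\|x\|^2-V-\tau\phi$ satisfies $\phi=1$.*

**Proof:** We use induction on $j$. At a leaf, $h=\frac12\|z\|^2-\chi p(q)$ with $p=\kappa_0\zeta+\tau\psi\ge0$. The function $\chi$ is nonincreasing along rays from the origin, so

$$z^{\mathrm T}\nabla h\ge\|z\|^2-2\chi\,q\,p'(q).\tag{19}$$

The product $qp'(q)$ is bounded by an absolute constant that does not depend on $R$. We can therefore choose $R$ so that $\|\nabla h\|\le1/2$ implies $\|z\|<R$. If $\sqrt m\ge R^2$, then $\chi=1$ near every such point.

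If $q<-1$, then $\|z\|>1$, and (19) gives $\|\nabla h\|>1$. Suppose next that $-1\le q\le2$, so that $p'(q)\ge4$. Let $v$ be a unit eigenvector of $E$ with eigenvalue $\mu\in[1/2,1]$. Then

$$v^{\mathrm T}\nabla h=(1-2\mu p')\,v^{\mathrm T}z,\qquad v^{\mathrm T}\nabla^2h\,v=1-2\mu p'-4\mu^2p''\,(v^{\mathrm T}z)^2.$$

Since $1-2\mu p'\le-3$, the first identity gives $|v^{\mathrm T}z|\le\varepsilon_0$. The second expression is then at most $-3+C\varepsilon_0^2$, which is below $-1$ for small $\varepsilon_0$. Both cases are impossible at an $(\varepsilon_0,1)$-point. Hence $q>2$ and $\phi=1$.

At an internal node, put $\hat P=P+\tau\psi(t)\ge0$. Since $\beta'\le0$, there is $\nu\ge0$ such that

$$\nabla_yh=(1+\nu)y-\frac{\chi}{\lambda_j}(\hat P_sa+\hat P_tb).$$

The derivative $\hat P_s$ is nonnegative and vanishes for $s\ge7$. The same holds for $\hat P_t$ and $t$. At an $(\varepsilon_0,1)$-point it follows that $s,t\in[-1,7]$, and that the component of $y$ orthogonal to $a,b$ has norm at most $1/2$. Thus $\|y\|^2<100\lambda_j^2$. For $\ell\ge10^4$ we get $\chi=1$ near the point, so $\nu=0$ and

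$$a^{\mathrm T}\nabla_yh=\lambda_js-\hat P_s/\lambda_j,\qquad b^{\mathrm T}\nabla_yh=\lambda_jt-\hat P_t/\lambda_j.\tag{20}$$

We claim that $s\le3$ implies $\hat P_s\ge\kappa_j/8=4\lambda_j^2$. For $2\le s\le3$, this follows from the term $\zeta'(s-3)$ in (17). For $-1\le s\le2$ we have $w=0$. With $y$ fixed, $h$ then equals

$$\tfrac12\|x'\|^2-V_--\kappa_j\zeta(s)\phi_-$$

up to a constant, and $x'$ is an $(\varepsilon_0,1)$-point of this restriction. The induction hypothesis gives $\phi_-=1$, and (17) proves the claim.

By (20), $s\le3$ would now give $a^{\mathrm T}\nabla_yh\le-1$. Hence $s>3$ and $w=1$. Restricting to $x'$ again gives $\phi_+=1$. If $t\le3$, then (17) and (20) give $b^{\mathrm T}\nabla_yh\le-1$. Therefore $t>3$ and $\phi=1$. □

**Lemma 4.2:** *There is an absolute constant $C_1\ge1$ such that the function (18) satisfies (2) with $L=C_1$, and $f(0)-\inf f\le C_12^J$.*

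**Proof:** The gap bound follows from $f(0)\le0$ and $f\ge-D_J$.

For a smooth function $u$, let $|u|_r=\sup_x\|\nabla^ru(x)\|_F$. The product rule gives

$$|uv|_r\le\sum_{i=0}^r\binom ri|u|_i|v|_{r-i}.$$

At a leaf, $V$ and $\phi$ are fixed functions, with bounded derivatives, of the quadratics $z^{\mathrm T}Ez$, $\|z\|^2/\sqrt m$ and $\|Ez\|^2/R^2$. The Hessians of these quadratics have Frobenius norm at most $C$. Their gradients have norm at most $C$ on the support of $\chi$. The chain rule gives $|V|_r,|\phi|_r\le C$ for $r\le3$.

At height $j\ge1$, apply the same argument in the variable $y/\lambda_j$. It shows that $\chi$, $\phi$ and each cutoff of $s$ or $t$ in (16) satisfy $|\cdot|_r\le C\lambda_j^{-r}$. We can therefore write

$$V=u_-V_-+u_+V_++v_-\phi_-+v_+\phi_++v_0,$$

where $u_-=\chi(1-w)$, $u_+=\chi w$, and

$$|u_\pm|_r,\ |\phi_\pm|_r\le C\lambda_j^{-r},\qquad|v_\pm|_r,\ |v_0|_r\le C2^j\lambda_j^{-r}.$$

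Let $M_{r,j}$ be the largest value of $|V|_r$ at height $j$. Pointwise, $u_\pm\ge0$ and $u_-+u_+\le1$. So the terms in which all derivatives fall on $V_\pm$ contribute at most $M_{r,j-1}$ together, and

$$M_{r,j}\le M_{r,j-1}+C\sum_{i<r}\lambda_j^{i-r}M_{i,j-1}+C2^j\lambda_j^{-r}.\tag{21}$$

Start from $M_{0,j}\le C2^j$. For $r=1$ and then $r=2$, the increments in (21) are at most $C2^{j(1-2r/5)}$. These bounds grow geometrically, so $M_{r,j}\le C2^j\lambda_j^{-r}$. For $r=3$ the increments are then at most $C2^{-j/5}$, which is summable. Hence $|f|_3\le C$, and (2) follows. □

We next describe what a query can see. Order the keys in a subtree recursively: first those of the child $V_-$, then $a$, then those of the child $V_+$, and finally $b$. We say that a key is *dormant* at a point in the following cases.

- A matrix key $E$ is dormant if $\|z\|^2>2\sqrt m$, or if both $|z^{\mathrm T}Ez|<1$ and $\|Ez\|<1$.
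- A vector key $a$ of height $j$ is dormant if $\|y\|^2>2\lambda_j^2\sqrt\ell$ or $|a^{\mathrm T}y|<\lambda_j$. The same definition applies to $b$.

These are open conditions. If the last key of a subtree is dormant, the signal $\phi$ of that subtree is zero.

**Lemma 4.3:** *Let $\xi_1,\dots,\xi_N$ be the ordered keys of a subtree. Let $q_i$ be the form $q$, $s$ or $t$ defined by $\xi_i$. There are smooth functions $A_i,H_i$, determined by $\xi_1,\dots,\xi_{i-1}$, such that*

$$V=A_i+H_iq_i\tag{22}$$

*on the open set where $\xi_i,\dots,\xi_N$ are all dormant.*

**Proof:** At a leaf with a dormant key,

$$V=\kappa_0\,\beta(\|z\|^2/\sqrt m)\,\big(\zeta(0)+q/8\big).$$

At an internal node we take $A_i$ and $H_i$ to be multiples of $\chi$, which does not depend on any key. It then suffices to consider points with $\|y\|^2\le2\lambda_j^2\sqrt\ell$. There are four cases.

1. If $\xi_i$ belongs to the first child, then $|s|<1$ and $\phi_-=0$. Hence $V=\chi V_-$, and we apply induction.
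2. If $\xi_i=a$, then $|s|<1$ and $V=\chi[V_-+\kappa_j(\zeta(0)+s/8)\phi_-]$.
3. If $\xi_i$ belongs to the second child, then $\phi_+=0$. Hence $V$ is $\chi wV_+$ plus a function determined by $a$ and the first child. We apply induction.
4. If $\xi_i=b$, then $|t|<1$. The only dependence on $b$ is through $\zeta(t)=\zeta(0)+t/8$. □

**Lemma 4.4:** *Let $n$ be large, and let $\mathcal X$ be a set of at most $n^22^J$ points.*

*(i) Each vector key can be chosen dormant on $\mathcal X$ and orthogonal to any one given vector.*

*(ii) Given at most $m^2/16$ linear functionals on symmetric matrices, their common kernel contains a matrix $E$ that satisfies (14) and is dormant on $\mathcal X$.*

**Proof:** (i) Choose $a$ uniformly from the unit sphere of an $(\ell-1)$-dimensional subspace orthogonal to the given vector. If $\|y\|^2\le2\lambda_j^2\sqrt\ell$, the spherical cap bound gives

$$\Pr\big(|a^{\mathrm T}y|\ge\lambda_j\big)\le2\exp\Big(-\frac{\ell-1}{4\sqrt\ell}\Big)\le2e^{-cn^{2/5}}.$$

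Since $\log|\mathcal X|=O(n^{1/5})$, a union bound proves (i).

(ii) We look for

$$E=\begin{pmatrix}0&W\\W^{\mathrm T}&0\end{pmatrix},\qquad W\in\mathbb R^{m\times m}.$$

Let $\Pi$ be the orthogonal projector, in the Frobenius inner product, onto the matrices $W$ for which the given functionals vanish at $E$. Its range has codimension at most $m^2/16$. Choose $u,v$ independently and uniformly from $\{\pm m^{-1/2}\}^m$, and put $W=\Pi(uv^{\mathrm T})$. Then $\|W\|_F\le1$.

For every matrix $Y$ we have $\mathbb E(u^{\mathrm T}Yv)^2=\|Y\|_F^2/m^2$. Summing over an orthonormal basis of $\ker\Pi$ gives $\mathbb E\|W-uv^{\mathrm T}\|_F^2\le1/16$. With probability at least $3/4$, therefore, $\|W-uv^{\mathrm T}\|_F\le1/2$. In that case $\|W\|\ge1/2$, and (14) holds.

For $\alpha\ge1$, the Hanson-Wright inequality [24] gives

$$\Pr\big(|u^{\mathrm T}Yv|>\alpha\|Y\|_F/m\big)\le2e^{-c\alpha}.$$

The same bound holds for $\langle W,Y\rangle=u^{\mathrm T}\Pi(Y)v$, because $\|\Pi(Y)\|_F\le\|Y\|_F$.

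Take $\alpha=m^{1/4}/2$. For each point of $\mathcal X$ whose block $z=(z_1,z_2)$ satisfies $\|z\|^2\le2\sqrt m$, apply this bound to the $2m+1$ matrices $z_1z_2^{\mathrm T}$, $e_iz_2^{\mathrm T}$ and $z_1e_i^{\mathrm T}$. The total failure probability is at most $2(2m+1)|\mathcal X|e^{-c\alpha}$, which is below $1/2$ for large $n$. When none of these bounds fails,

$$|z^{\mathrm T}Ez|\le\frac{\alpha\|z\|^2}{m}<1,\qquad\|Ez\|^2\le\frac{\alpha^2\|z\|^2}{m}\le\frac12.$$

All requirements thus hold together with positive probability. □

**Proof of Theorem 4.1:** Put $N_0=\lfloor m^2/16\rfloor$. We first show that $2^JN_0$ scalar queries do not suffice to find an $(\varepsilon_0,1)$-point of every function (18). Add dummy queries if necessary, and divide the queries into $2^J$ consecutive phases of length $N_0$, one for each leaf in order.

Consider the phase of the leaf with key $\xi_i$. At its start, exactly the keys $\xi_1,\dots,\xi_{i-1}$ have been fixed. They determine the functions $A_i$ and $H_i$ of Lemma 4.3 for the root. Answer all queries in this phase from the function $\frac12\|x\|^2-A_i$.

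At the end of the phase, let $\mathcal X$ contain all points queried so far. After the last phase, include the output as well. Applied to $H_i(x)\,z^{\mathrm T}Ez$, each query of the current phase is a linear functional of $E$. By Lemma 4.4, choose $\xi_i=E$ in the common kernel of these $N_0$ functionals and dormant on $\mathcal X$. Then choose the following vector keys, up to the next leaf or the end of the list, dormant on $\mathcal X$. Each $b$ is chosen orthogonal to its partner $a$.

This process defines one function $f$ of the form (18). We check that all answers are correct for it. For a query in the phase of $\xi_i$, the keys $\xi_i,\xi_{i+1},\dots$ were all chosen after the query, so they are dormant at its point. By (22), near that point

$$f=\tfrac12\|x\|^2-A_i-H_i\,z^{\mathrm T}Ez.$$

The query vanishes on the last term by the choice of $E$. The simulated run is therefore the actual run on $f$.

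The last key of the root is dormant at the output, so $\phi_{\mathrm{root}}=0$ there. By Lemma 4.1 with $\tau=0$, the output is not an $(\varepsilon_0,1)$-point.

It remains to rescale. Set

$$T_0=(C_1/\varepsilon_0)^3,\qquad J=\lfloor\log_2(T/T_0)\rfloor,\qquad r=\frac{C_1}{\varepsilon_0}\sqrt{\frac\varepsilon L},\qquad\tilde f(x)=\frac{Lr^3}{C_1}f(x/r).$$

Then $0\le J\le n^{1/5}$. By Lemma 4.2, $\tilde f$ satisfies (2), and its initial gap is at most $Lr^32^J\le\Gamma$. If $x$ is an $\varepsilon$-solution for $\tilde f$, then

$$\|\nabla f(x/r)\|\le\varepsilon_0^2/C_1\le\varepsilon_0,\qquad\nabla^2f(x/r)\succeq-\varepsilon_0I\succeq-I.$$

A scalar query to $\tilde f$ is a scalar query to $f$. Since $2^JN_0\ge cn^2T$, the theorem follows. □

**Corollary 4.1:** *Let $n\ge n_0$ and $T_0\le T\le2^{n^{1/5}}$. The optimal worst-case cost of finding an $\varepsilon$-solution deterministically is as follows.*

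*(i) On either $\mathcal F_F$ or $\mathcal F_2$, it is $\Theta(n^2T)$ calls to a function value oracle, or $\Theta(nT)$ calls to a gradient oracle.*

*(ii) On $\mathcal F_F$, with an oracle for $(f,\nabla f,\nabla^2f)$, it is $\Theta(n^2T)$ operations, provided also that $T\ge n^{\omega-2}$.*

**Proof:** Every number read from one of these oracles is a scalar query, so Theorem 4.1 gives all the lower bounds. Corollary 3.1 gives the upper bound in (ii).

The upper bounds in (i) come from cubic regularization with finite differences, as in [25]. We include the short argument. Rescale so that $L=\varepsilon=1$ and $\Gamma=T$. Difference formulas that are exact on quadratics use $O(n^2)$ values or $n+1$ gradients. With a small enough spacing, they give estimates $\tilde g$ and $\tilde G=\tilde G^{\mathrm T}$ at $x$ with errors at most $\eta=0.01$.

Let $d$ be a global minimizer of $\tilde g^{\mathrm T}d+\frac12d^{\mathrm T}\tilde Gd+\frac13\|d\|^3$, and put $r=\|d\|$. By [6], $\tilde g+\tilde Gd+rd=0$ and $\tilde G\succeq-rI$. Taylor's theorem then gives

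$$f(x+d)-f(x)\le-\tfrac13r^3+\eta r+\tfrac12\eta r^2,$$

$$\|\nabla f(x+d)\|\le\tfrac32r^2+\eta(1+r),\qquad\nabla^2f(x+d)\succeq-(2r+\eta)I.$$

If $r\le0.4$, then $x+d$ is an $\varepsilon$-solution. Otherwise $f$ decreases by more than $0.01$. Hence at most $100T+1$ steps are needed. □

## 5. Conclusion

For Hessians that are Lipschitz in the Frobenius norm, low-rank updates on several time scales give a deterministic Trust Region method with $O(1+T)$ iterations. After one factorization, it spends $O(n^2)$ amortized operations per unit of $T$. For large $n$ and $T_0\le T\le2^{n^{1/5}}$, every deterministic algorithm must read that many numbers to find a second-order stationary point. Reading the whole Hessian, as the greedy rule of Xia and Wu does, is then optimal in order for this goal.

The upper bound uses exact arithmetic and fast matrix multiplication, and we make no claim about rounding errors or practical speed. The lower bound does not apply to randomized algorithms. We leave open whether the additive term $n^\omega$ is necessary, and what the optimal number of operations is on the larger class $\mathcal F_2$.
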